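\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\D}{\mathbf D}
\newcommand{\B}{\mathbf B}
\newcommand{\C}{\mathbf C}
\newcommand{\G}{\mathbf G}
\newcommand{\HH}{\mathbf H}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Subsampled online matrix factorization\\ at the optimal rate}
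\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the factorization of a bounded $p\times n$ matrix from a stream of columns, when only $q=p/r$ entries may be read at each iteration. Subsampled algorithms are known to approach stationary points, but their guarantees do not say how much subsampling can save. We give an algorithm that finds an $\eps$-stationary dictionary in
$O(\eps^{-2}+r(\sigma^2\eps^{-2}+\sqrt\kappa\,\eps^{-1}))$ iterations when $q\gtrsim\eps^{-2}$, where $\sigma$ is the root-mean-square distance of the matrix to rank $\kappa$. The bound does not depend on $n$, and we show that it is optimal up to a constant factor. Subsampling is therefore free up to a reduction factor of order $1/(\sigma^2+\sqrt\kappa\,\eps)$, and no further. For smaller $q$, columns must be revisited, and the worst-case complexity becomes $(n+p)/(q\eps^2)$ up to logarithms.
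\end{abstract}

\paragraph{Setup.}
Let $\X=(x_{ji})\in[-1,1]^{p\times n}$ have columns $\x^{(i)}$, with $n\ge2$. We write $\av_j$ and $\av_i$ for uniform averages over rows and columns, and $|\cdot|$ for Euclidean and Frobenius norms. Arrays with $p$ rows carry the normalized norm $\|\cdot\|=|\cdot|/\sqrt p$ and its inner product $\langle\cdot,\cdot\rangle$. A dictionary $\D\in\RR^{p\times k}$, whose columns are called atoms, is learned by minimizing
\begin{equation}\label{eq:risk}
\bar f(\D)=\av_i\min_{\alpha\in\RR^k}\Big(\tfrac12\|\x^{(i)}-\D\alpha\|^2+\Omega(\alpha)\Big)
\quad\text{over}\quad
\mathcal C=\{\D:\av_j\psi(\D_{jl})\le1\text{ for all }l\}.
\end{equation}
The penalty and the constraint are elastic nets:
\[
\Omega(\alpha)=\lambda_1|\alpha|_1+\tfrac{\lambda_2}2|\alpha|^2,\qquad \psi(u)=\mu|u|+(1-\mu)u^2,
\]
with $\lambda_1,\lambda_2\ge0$ not both zero and $\mu\in[0,1]$. Up to a rescaling of the data and of the factors, this is the problem of \cite{somf}. Our constants depend on the penalty after rescaling.

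At each iteration an independent uniform index $i$ is revealed, and the algorithm reads at most $q=p/r$ entries of its choice in $\x^{(i)}$. We measure stationarity through directional derivatives:
\[
\gap(\D)=\sup_{\D'\in\mathcal C\setminus\{\D\}}\frac{[-\nabla\bar f(\D,\D'-\D)]_+}{\|\D'-\D\|}.
\]
When $\bar f$ is differentiable, this is the distance from $-\nabla\bar f(\D)$ to the normal cone of $\mathcal C$ at $\D$. The zero dictionary is always stationary, so a guarantee must also control the risk. Given a starting point $\D_0\in\mathcal C$, we call $\D\in\mathcal C$ an \emph{$(\eps,\tau)$-solution} if $\gap(\D)\le\eps$ and $\bar f(\D)\le\bar f(\D_0)+\tau$. Redundancy among features is measured by
\[
\sigma_\kappa^2=\min_{\operatorname{rank}\X'\le\kappa}\av_j\av_i(x_{ji}-x'_{ji})^2\le1 .
\]
We let $\mathcal X(\kappa,\sigma)$ be the set of matrices in $[-1,1]^{p\times n}$ with $\sigma_\kappa\le\sigma$. Taking $\sigma=1$ imposes no restriction.

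\paragraph{Problem.}
Mensch, Mairal, Varoquaux and Thirion \cite{somf,somfj} added subsampling to online matrix factorization \cite{omf}. They showed that the resulting method, \textsc{somf}, is asymptotically stationary when its Gram matrices and surrogate Hessians stay uniformly positive definite. This result has no rate, and it needs every column to come back infinitely often. Lyu \cite{lyu} derived rates for a family of methods that includes \textsc{somf}. After $T$ iterations they are $\tilde O(T^{-1/4})$ for the risk under the sampling distribution, and $\tilde O(T^{-1/2})$ for the running empirical loss or under an additional interiority assumption.

Incremental and variance-reduced methods \cite{powell,zhao,sarah} also apply to \eqref{eq:risk}. The best of their bounds is $O(\min\{n+\sqrt n\,\eps^{-2},\eps^{-3}\})$ \emph{complete} columns. Multi-block bilevel methods \cite{hu} can sample inside a column, but they take $O(n\eps^{-3})$ iterations and need a smooth penalty. None of these results shows that subsampling saves work, although \cite{somf} observed that it does on redundant data.

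\paragraph{Contribution.}
We propose a new subsampled algorithm and prove matching lower bounds. For fixed $k$, $\tau$ and elastic-net parameters, with $\lambda_2>0$ and $\mu<1$, it finds an $(\eps,\tau)$-solution on $\mathcal X(\kappa,\sigma)$ in a number of iterations of order
\begin{equation}\label{eq:headline}
\frac1{\eps^2}+r\Big(\frac{\sigma^2}{\eps^2}+\frac{\sqrt\kappa}{\eps}\Big)\quad\text{if }q\gtrsim\eps^{-2},
\qquad\qquad
\frac{p+n\log n}{q\,\eps^2}\quad\text{for every }q\ge1 .
\end{equation}
No hypothesis on the iterates is needed. In the first regime, no column has to be seen twice and the memory does not grow with $n$. The first bound is optimal up to a constant on each class $\mathcal X(\kappa,\sigma)$ with $2\le\kappa\le\eps^{-2}$. The second is optimal up to logarithms for $\sigma=1$ and $q\lesssim\eps^{-2}/\log^3n$. The $\eps^{-3}$ lower bound for stochastic gradient oracles \cite{arjevani} does not apply, because we read entries and reuse them.

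The algorithm solves a small random submatrix and extends the solution, an idea used for the singular value decomposition in \cite{fkv}. We show that stationarity survives this extension, using dimension-free uniform bounds in the spirit of \cite{mp,foster}. Redundancy is exploited by an error-feedback recursion that costs $O(k)$ operations per entry read. Our access model is that of attribute-efficient learning, studied for regression in \cite{css} and for subspace learning in \cite{gonen}.

\section{Algorithm}

\paragraph{Earlier online algorithms.}
The method of \cite{omf} computes a code $\alpha_t$ for each incoming column $\x_t$. It keeps running averages $\B$ of $\x_t\alpha_t^\top$ and $\C$ of $\alpha_t\alpha_t^\top$, and minimizes the surrogate $\frac12\Tr(\D^\top\D\C)-\Tr(\D^\top\B)$ over $\mathcal C$. In \textsc{somf}, a fresh mask is drawn at each iteration, and the resulting error in a code is averaged out over successive visits to the same column.

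\paragraph{Anchored algorithm.}
We instead fix $m$ random rows, the \emph{anchors}, and compute all codes from them. The rest of each mask sweeps through the matrix block by block. We first describe the case $q\ge2m$, summarized in Alg.~\ref{alg:main}. All convex subproblems are solved exactly, with deterministic tie-breaking. For $b\in\RR^k$, $\HH\succ0$ and $w\in\RR_+^k$, define
\begin{equation}\label{eq:sol}
\sol(b,\HH,w)=\argmin_{u\in\RR^k}\ \tfrac12u^\top\HH u-b^\top u+\textstyle\sum_lw_l|u_l| .
\end{equation}

\begin{algorithm}[t]
\caption{Anchored subsampled matrix factorization}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: $\D_0\in\mathcal C$, integers $1\le N\le m\le q/2$, threshold $\rho\in(0,1]$.
\State Draw i.i.d.\ uniform anchors $S=(j_1,\dots,j_m)$ and read them in the first $m$ columns $I$.
\State Solve the core problem \eqref{eq:core} to get $(d_j)_{j\in S}$, $\Lambda$, $\C$, $\G$, $\HH$.
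\State Set $\Z\gets\av_Iz_ia_i^\top$ using \eqref{eq:code}, and $\hat b_j\gets0$ for all $j$.
\For{each block in a partition of the rows into $\lceil p/(q-m)\rceil$ blocks of size at most $q-m$}
\State $\PP\gets0\in\RR^{N\times k}$.
\For{each of the next $N$ columns $i$}
\State Read the anchors and the block, and compute $a_i$, $z_i$ by \eqref{eq:code}.
\State $\gamma\gets a_i+\frac12\PP^\top z_i$, then $\PP\gets\PP+\Z-z_i\gamma^\top$.
\State $\hat b_j\gets\hat b_j+x_{ji}\gamma/N$ for every row $j$ of the block.
\EndFor
\EndFor
\State \textbf{Output}: the dictionary $\D$ of \eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

\paragraph{Core problem.}
Let $\av_S$ and $\av_I$ denote averages over the lists $S$ and $I$, with repeated indices treated as separate items. The core problem is
\begin{equation}\label{eq:core}
\min\ \hat F(d,\alpha)=\av_I\Big(\tfrac12\av_S(x_{ji}-d_j^\top\alpha_i)^2+\Omega(\alpha_i)\Big)
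\quad\text{subject to}\quad\av_S\psi(d_{jl})\le1\text{ for all }l.
\end{equation}
We initialize $d$ with the anchor rows of $\D_0$, divide atom $l$ by $\max\{1,\av_S\psi(d_{jl})\}$ to make it feasible, and let $\alpha$ be optimal codes for $d$. A \emph{round} first minimizes \eqref{eq:core} in $d$, which yields Lagrange multipliers $\Lambda\in\RR_+^k$. It then computes optimal codes $a$ for the new $d$. If $\hat F(d,\alpha)-\hat F(d,a)>1/m$, we set $\alpha\gets a$ and start another round. Otherwise we stop and form
\[
\C=\av_I\alpha_i\alpha_i^\top,\qquad \G=\av_Sd_jd_j^\top,\qquad \HH=\C+2(1-\mu)\operatorname{diag}(\Lambda).
\]

When $\lambda_2>0$ and $\mu<1$, we can enforce $\HH\succeq\rho\,\Id$ by \emph{pruning}. If this inequality fails, some atom $l$ has $2(1-\mu)\Lambda_l<\rho$. We remove it, let $\alpha$ be optimal codes for the remaining atoms, and resume the rounds. Removed atoms are zero in the output. With or without pruning, the algorithm proceeds on the event
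\[
\mathcal G=\{\G+\lambda_2\Id\succeq\rho\,\Id\ \text{ and }\ \HH\succeq\rho\,\Id\},
\]
and reports failure otherwise.

\paragraph{Code computation.}
Any column $i$ receives a code and a feature vector that depend only on its anchor entries:
\begin{equation}\label{eq:code}
\beta_i=\av_Sx_{ji}d_j,\qquad a_i=\sol(\beta_i,\G+\lambda_2\Id,\lambda_1\one),\qquad z_i=(x_{j_1i},\dots,x_{j_Ni})^\top/\sqrt N .
\end{equation}
For $i\in I$, these are the codes $a$ of the last round.

\paragraph{Surrogate computation.}
For each row $j$ we must estimate $b_j^\star=\av_ix_{ji}a_i$ from $N$ entries. A plain average has an error of order $N^{-1/2}$ even if all rows are equal. On the first $N$ anchors, however, the core already provides an accurate estimate, stored in $\Z$. The matrix $\PP$ accumulates the difference between $\Z$ and what the stream has delivered on these rows. The corrected code $\gamma$ compensates for this difference, and rows that resemble the anchors inherit the correction.

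The recursion is related to herding \cite{welling}. We show below that it implicitly fits one control variate per row. Fitted control variates and their fast rates are known from \cite{oates,bach,si}; here they are obtained for a whole block of rows at once.

\paragraph{Dictionary update.}
The full dictionary is formed once, by a row-wise regression followed by a projected gradient step on the surrogate:
\begin{equation}\label{eq:update}
\hat d_j=\sol(\hat b_j,\HH,\mu\Lambda),\qquad \hat y_j=\hat d_j+\hat b_j-\C\hat d_j,\qquad \D=\operatorname{Proj}_{\mathcal C}(\hat\Y),
\end{equation}
where $\hat\Y$ has rows $\hat y_j^\top$.

\paragraph{Narrow masks.}
If $q<2m$, we take $N=m$, use $\lceil p/m\rceil$ blocks of size at most $m$, and drop the correction, so that $\gamma=a_i$. The algorithm draws the i.i.d.\ uniform column indices of Alg.~\ref{alg:main} itself and treats each of them as a \emph{request}. Whenever a column appears in the stream, up to $q$ more entries are read for its oldest pending request, anchors first. The requests of the core are served first, and then those of all blocks together. In this second batch, a request in progress stores only a partial sum for $\beta_i$, or the code $a_i$.

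\paragraph{Cost.}
An iteration takes $O(qk)$ operations and at most one $k$-dimensional regression. The update \eqref{eq:update} takes $p$ such regressions and $k$ projections onto an elastic-net ball. For fixed $k$, the memory is $O(p+m^2)$, plus $O(n)$ with narrow masks. The core needs $O(km)$ rounds on an $m\times m$ matrix, whose matrix products cost $O(k^2m^3)$ in total. This one-time cost is independent of $n$ and $p$, but it is of order $\eps^{-6}$ for $m\asymp\eps^{-2}$. Our optimality claims thus concern iterations and entries read. The arithmetic is proportional to the number of entries read once $p$ exceeds a fixed power of $1/\eps$.

\paragraph{Convergence guarantees.}
Comparison with the zero code shows that every optimal code, in \eqref{eq:risk}, \eqref{eq:core} or \eqref{eq:code}, has $\Omega\le1/2$. Its norm is therefore at most $R=\max\{1,1/(2\lambda_1+\lambda_2)\}$. We write $K$ for constants that may change from line to line. They are polynomial in $k$, $1/\rho$, $R$, $\lambda_1$, $\lambda_2$, $\max_{jl}|(\D_0)_{jl}|$ and, when pruning is used, $1/(1-\mu)$. They depend on nothing else.

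\begin{theorem}\label{thm:main}
Let $\X\in[-1,1]^{p\times n}$, let $\D$ be the output of either version of the algorithm, and set
\[
\delta=\frac1{\sqrt m}+\min_{\kappa\ge0}\Big(\frac{\sigma_\kappa}{\sqrt N}+\frac{\sqrt\kappa}N\Big).
\]
\begin{enumerate}
\item[(a)] Let $\lambda_2\ge\rho$ and $\mu<1$, and use pruning. Then $\mathcal G$ always holds, and
\[
\EE\,\gap(\D)\le K\delta,\qquad \EE\,[\bar f(\D)-\bar f(\D_0)-K_0\rho]_+\le K\delta,
\]
where $K_0>0$ depends only on $k,\lambda_1,\lambda_2,\mu$.
\item[(b)] For all $\lambda_1,\lambda_2,\mu$, without pruning, the same bounds hold with $K_0=0$ and with the expectations restricted to $\mathcal G$.
\end{enumerate}
\end{theorem}

Part (b) covers the pure lasso penalty and the $\ell_1$ ball. It uses positive definiteness as in \cite{somf,somfj}, but only at the last iterate of the core, where the algorithm checks it.

\begin{theorem}\label{thm:upper}
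Fix $k$, $\lambda_1\ge0$, $\lambda_2>0$, $\mu<1$, $\tau\in(0,1]$ and a bound on the entries of $\D_0$. There is a constant $K_1$ such that the following holds for all $\eps\le\tau/2$, $\kappa\ge1$ and $\sigma\in[0,1]$. With suitable parameters, on every $\X\in\mathcal X(\kappa,\sigma)$ and with probability at least $9/10$, the algorithm returns an $(\eps,\tau)$-solution within
\begin{enumerate}
\item[(i)] $K_1\big(\eps^{-2}+r(\sigma^2\eps^{-2}+\sqrt\kappa\,\eps^{-1})\big)$ iterations, if $q\ge K_1\eps^{-2}$;
\item[(ii)] $K_1(p+n\log n)/(q\eps^2)$ iterations, for every $q\ge1$.
\end{enumerate}
\end{theorem}

The asymptotic guarantee follows as well. In case (a), run the algorithm successively with $m=N=2,4,8,\dots$ The expected gaps of the outputs are summable. Since $\bar f$ is continuously differentiable, almost surely every limit point of the outputs is stationary.

\section{Convergence analysis}

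We first study the core, and then show that its averages are close to those of the whole matrix. Next we bound the error of $\hat b_j$, and finally we transfer the optimality conditions to $\D$. A zero atom has zero optimal codes and contributes nothing to directional derivatives, so removed atoms can be ignored.

\paragraph{Core problem.}
For every row $j$, let $b_j=\av_Ix_{ji}\alpha_i$. The optimality conditions of the dictionary step of a round are
\begin{equation}\label{eq:kkt}
(b_j-\C d_j)_l\in\Lambda_l\,\partial\psi(d_{jl})\quad(j\in S),\qquad \Lambda_l\big(\av_S\psi(d_{jl})-1\big)=0 .
\end{equation}
Put $\tilde\psi(u)=\mu|u|+2(1-\mu)u^2$, so that $\psi\le\tilde\psi\le2\psi$. Multiplying the inclusion by $d_{jl}$ and averaging gives
\begin{equation}\label{eq:mult}
\Lambda_l\av_S\tilde\psi(d_{jl})=\av_Sd_{jl}(b_j-\C d_j)_l=\av_I\alpha_{il}(\beta_i-\G\alpha_i)_l .
\end{equation}
If $\G+\lambda_2\Id\succeq\rho'\,\Id$ with $\rho'>0$, strong convexity and the stopping rule give
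\begin{equation}\label{eq:stop}
\av_I|a_i-\alpha_i|^2\le2/(\rho'm).
\end{equation}

\begin{lemma}\label{lem:core}
The core solver stops after at most $(k+1)(m/2+1)$ rounds. Its final loss $\hat F(d,a)$ is at most its initial loss, plus $K_0(\rho+m^{-1/2})$ if pruning is used.
\end{lemma}

\begin{proof}
The loss is at most $1/2$ at the start and after each removal. Rounds never increase it, and a round that does not trigger the stopping rule decreases it by more than $1/m$. This bounds the number of rounds.

Suppose that atom $l$ is removed. The left side of \eqref{eq:mult} is at most $2\Lambda_l<\rho/(1-\mu)$. Feasibility bounds the entries of $\G$ and $\beta_i$ by $1/(1-\mu)$. By \eqref{eq:stop} with $\rho'=\lambda_2$, replacing $\alpha$ by $a$ changes the right side of \eqref{eq:mult} by $O(m^{-1/2})$, with a constant independent of $\rho$. Optimality of $a_i$ gives
\[
a_{il}(\beta_i-\G a_i)_l=\lambda_1|a_{il}|+\lambda_2a_{il}^2 .
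\]
Hence $\lambda_2\av_Ia_{il}^2\le\rho/(1-\mu)+O(m^{-1/2})$. By the same identity, setting all $a_{il}$ to zero raises $\hat F(d,a)$ by exactly $\frac12(\G_{ll}+\lambda_2)\av_Ia_{il}^2$. There are at most $k$ removals.
\end{proof}

On $\mathcal G$, the inclusion in \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:ext}
d_j=\sol(b_j,\HH,\mu\Lambda).
\end{equation}
For the analysis, we use \eqref{eq:ext} to define $d_j$ for \emph{all} $p$ rows. The inclusion in \eqref{eq:kkt} then holds for all rows, and $|d_j|\le|b_j|/\rho\le R/\rho$. If $\Lambda_l>0$, then $\av_S\tilde\psi(d_{jl})\ge1$, so \eqref{eq:mult} gives $\Lambda_l\le K$. Thus $|\Lambda|$, $|\HH|$ and $|\G|$ are at most $K$ on $\mathcal G$.

\paragraph{Uniform deviations.}
By \eqref{eq:code} and \eqref{eq:ext}, both factors are obtained by applying $\sol$ to $k$ bounded linear forms of the data. This limits how much the core can overfit.

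\begin{lemma}\label{lem:stab}
Let $\HH\succeq\rho\,\Id$ and $u=\sol(b,\HH,w)$. Let $u'$ be any minimizer of \eqref{eq:sol} with data $(b',\HH',w')$, where $\HH'\succeq0$ and $w'\ge0$. Then
\[
\rho|u-u'|\le|b-b'|+|\HH-\HH'|\,|u'|+|w-w'| .
\]
\end{lemma}

\begin{proof}
We have $b'-\HH'u'=w'\odot\zeta$ for a subgradient $\zeta$ of $|\cdot|_1$ at $u'$, where $\odot$ is the entrywise product. So $u'=\sol(b'+(\HH-\HH')u'+(w-w')\odot\zeta,\HH,w)$. By strong convexity, $\sol$ is $1/\rho$-Lipschitz in its first argument.
\end{proof}

We use Maurer's contraction inequality \cite{maurer}. Let $h_t$ be real functions and $g_t$ vector-valued functions on a countable set, with $|h_t(\theta)-h_t(\theta')|\le|g_t(\theta)-g_t(\theta')|$. Then
\[
\EE\sup_\theta\sum_t\epsilon_th_t(\theta)\le\sqrt2\,\EE\sup_\theta\sum_{t,s}\epsilon_{ts}\,g_t(\theta)_s ,
\]
where the $\epsilon_t$ and $\epsilon_{ts}$ are independent uniform signs.

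\begin{lemma}\label{lem:dev}
Let $(\xi_t,y_t)_{t\le m}$ be i.i.d., where $y_t$ is real and $\xi_t$ is a vector of any dimension with $|\xi_t|\le1$. Let $\theta=(\V,\HH,w)$ range over $|\V|,|\HH|,|w|\le K$, $\HH\succeq\rho\,\Id$, $w\ge0$. Let $\phi:\RR^k\to\RR$ vanish at $0$ and be $K$-Lipschitz on the ball of radius $K/\rho$. Put $h_t(\theta)=y_t\,\phi(\sol(\V^\top\xi_t,\HH,w))$. Then
\[
U=\sup_\theta\Big|\frac1m\sum_th_t(\theta)-\EE h_1(\theta)\Big|\quad\text{satisfies}\quad\EE U^2\le\frac{K\,\EE y_1^2}m .
\]
\end{lemma}

\begin{proof}
Since $|h_t|\le K|y_t|$, the Efron--Stein inequality gives $\operatorname{Var}U\le K\,\EE y_1^2/m$. The choice $\V=0$ gives $h_t=0$, so symmetrization yields $\EE U\le\frac4m\EE\sup_\theta\sum_t\epsilon_th_t(\theta)$. By continuity we may restrict $\theta$ to a countable dense set. By Lemma~\ref{lem:stab}, the contraction inequality applies, conditionally on the sample, with $g_t(\theta)=Ky_t(\V^\top\xi_t,\HH,w)$. This function is linear in $\theta$. By Cauchy--Schwarz, the resulting supremum is at most $K$ times the norm of a sum of independent centered vectors, the $t$-th of which has norm at most $K|y_t|$. Hence $\EE U\le K(\EE y_1^2/m)^{1/2}$.
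\end{proof}

On $\mathcal G$, define
\begin{align*}
\Delta_S^2&=|(\av_S-\av_j)d_jd_j^\top|^2+\textstyle\sum_l|(\av_S-\av_j)\psi(d_{jl})|^2+\av_i|(\av_S-\av_j)x_{ji}d_j|^2,\\
\Delta_I^2&=|(\av_I-\av_i)a_ia_i^\top|^2+|(\av_I-\av_i)\Omega(a_i)|^2+(\av_j+\av_S)|(\av_I-\av_i)x_{ji}a_i|^2 .
\end{align*}
Conditionally on $I$, the anchors are i.i.d. Moreover $b_j=\V^\top\xi_j$, where $\xi_j=(x_{ji})_{i\in I}/\sqrt m$ and $\V$ has rows $\alpha_i^\top/\sqrt m$, so that $|\V|\le R$. Lemma~\ref{lem:dev} therefore bounds each coordinate of each term of $\Delta_S$. We take $y=1$ for the first two terms, and $y=x_{ji}$ with $i$ fixed for the third.

Symmetrically, conditionally on $S$, the columns of $I$ are i.i.d. We have $\beta_i=\V^\top\xi_i$, where $\xi_i=(x_{ji})_{j\in S}/\sqrt m$ and $\V$ has rows $d_j^\top/\sqrt m$. This bounds $\Delta_I$ in the same way. Summing over the possible numbers of remaining atoms, we get
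\begin{equation}\label{eq:dev}
\EE\big[(\Delta_S^2+\Delta_I^2)\,1_{\mathcal G}\big]\le K/m .
\end{equation}

\paragraph{Error feedback.}
Let $\hat\B$ and $\B^\star$ have rows $\hat b_j^\top$ and $b_j^{\star\top}$. We analyze the correction through a least-mean-squares recursion that runs backwards in time.

\begin{lemma}\label{lem:feedback}
$\EE\big[\|\hat\B-\B^\star\|^2\,1_{\mathcal G}\big]\le K\delta^2$.
\end{lemma}

\begin{proof}
With narrow masks, conditionally on $(S,I)$, $\hat b_j$ is an average of $m$ i.i.d.\ vectors with mean $b_j^\star$ and norm at most $R$. The claim follows in that case.

Otherwise, fix a row $j$ and number the columns used for its block $t=1,\dots,N$. Write $x_t$ for their entries in row $j$, and $a_t,z_t,\gamma_t,\PP_t$ for the quantities of Alg.~\ref{alg:main}, with $\PP_0=0$. Define
\[
w_N=0,\qquad e_t=x_t-z_t^\top w_t,\qquad w_{t-1}=w_t+\tfrac12e_tz_t .
\]
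The vector $w_t$ depends only on $S$ and on the columns after $t$. In particular it does not depend on $I$. Using $\frac12\PP_{t-1}^\top z_t=\gamma_t-a_t$, we find
\[
\PP_t^\top w_t-\PP_{t-1}^\top w_{t-1}=\Z^\top w_t-(x_t-e_t)\gamma_t-e_t(\gamma_t-a_t)=\Z^\top w_t+e_ta_t-x_t\gamma_t .
\]
The left side sums to zero. With $\Z^\star=\av_iz_ia_i^\top$ and $\bar w=\frac1N\sum_{t=1}^Nw_t$, this gives
\begin{equation}\label{eq:split}
\hat b_j-b_j^\star=\frac1N\sum_t\big(e_ta_t-b_j^\star+\Z^{\star\top}w_t\big)+(\Z-\Z^\star)^\top\bar w .
\end{equation}
Given $S$, $I$ and the columns after $t$, the mean of $e_ta_t$ is $b_j^\star-\Z^{\star\top}w_t$. The summands are thus martingale differences in reversed time. On $\mathcal G$, the first term of \eqref{eq:split} has second moment at most $R^2N^{-2}\sum_t\EE e_t^2$.

We bound the residuals $e_t$ as in \cite{clw}. Since $|z_t|\le1$, for every $w\in\RR^N$,
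\[
|w_{t-1}-w|^2-|w_t-w|^2\le e_t(x_t-z_t^\top w)-\tfrac34e_t^2\le(x_t-z_t^\top w)^2-\tfrac12e_t^2 .
\]
Summing over $t$ and taking $w=\sqrt N\,u$ gives
\[
\frac1N\sum_t\EE[e_t^2\mid S]\le2v_j,\qquad
v_j=\min_{u\in\RR^N}\Big\{\av_i\Big(x_{ji}-\sum_{s=1}^Nu_sx_{j_si}\Big)^2+|u|^2\Big\}\le1 .
\]
Let $j_0$ be an independent uniform row, and let $\Q$ be the Gram matrix of the rows $j_0,\dots,j_N$ for the inner product $\av_i$. The Schur complement formula gives $[(\Q+\Id)^{-1}]_{00}=1/(1+v_{j_0})$. Hence $v_{j_0}\le2[\Q(\Q+\Id)^{-1}]_{00}$. The trace of $\Q(\Q+\Id)^{-1}$ is at most $\kappa$ plus the sum of all but the $\kappa$ largest eigenvalues of $\Q$. By the Eckart--Young theorem, this sum has expectation at most $(N+1)\sigma_\kappa^2$. The rows $j_0,\dots,j_N$ are exchangeable, so for every $\kappa$,
\[
\EE\av_jv_j\le2\Big(\frac\kappa{N+1}+\sigma_\kappa^2\Big).
\]
After averaging over $j$, the first term of \eqref{eq:split} thus has second moment at most $4R^2(\kappa/N^2+\sigma_\kappa^2/N)$.

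The second term equals $(\av_I-\av_i)y_ia_i$ with $y_i=z_i^\top\bar w$. Condition on $S$ and on the columns of the block. Then $i\mapsto y_i$ is a fixed function and $I$ is still i.i.d. By Lemma~\ref{lem:dev}, the second moment of this term on $\mathcal G$ is at most $K\,\EE\av_iy_i^2/m$. Finally, by convexity,
\[
\EE\av_iy_i^2\le\frac1N\sum_t\EE(z_t^\top w_t)^2\le2+\frac2N\sum_t\EE e_t^2\le6 .\qedhere
\]
\end{proof}

\paragraph{Dictionary update.}
The extension \eqref{eq:ext} satisfies the constraints only approximately. We show that the projection in \eqref{eq:update} has a proportionally small effect. For $y\in\RR^p$ and $\theta\ge0$, the entrywise proximal map of $\theta\psi$ is
\[
u_j(\theta)=\operatorname{sign}(y_j)\frac{(|y_j|-\mu\theta)_+}{1+2(1-\mu)\theta}.
\]
Let $\Psi(\theta)=\av_j\psi(u_j(\theta))$, which is nonincreasing. The projection of $y$ onto $\{u:\av_j\psi(u_j)\le1\}$ is $u(\theta^\star)$, where $\Psi(\theta^\star)\le1$, with equality if $\theta^\star>0$.

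\begin{lemma}\label{lem:proj}
Let $\eta\ge0$. Suppose that $\Psi(\theta_0)\le1+\eta$, and that $\theta_0=0$ or $\Psi(\theta_0)\ge1-\eta$. Then $\|u(\theta_0)-u(\theta^\star)\|\le2\eta\|y\|$.
\end{lemma}

\begin{proof}
Each $u_j(\theta)$ lies between $0$ and $y_j$, which settles the case $\eta\ge1/2$. Let $\eta<1/2$ and $\theta^\star\ne\theta_0$. Between $\theta_0$ and $\theta^\star$, the function $\Psi$ stays in $[1,1+\eta]$ if $\theta^\star>\theta_0$, and in $[1-\eta,1]$ otherwise. Put $g_j=(\mu+2(1-\mu)|u_j|)1_{u_j\ne0}$. Outside a finite set of values of $\theta$, the derivative of $|u_j|$ is $-g_j/(1+2(1-\mu)\theta)$, so $|\Psi'|=\|g\|\,\|u'\|$. Also $\|g\|\,\|y\|\ge\av_jg_j|u_j|\ge\Psi\ge1/2$. Thus $\|u'\|\le2\|y\|\,|\Psi'|$, and we integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), $\mathcal G$ holds by construction. In both cases we work on $\mathcal G$ and set
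\[
\Delta=\Delta_S+\Delta_I+\|\hat\B-\B^\star\|+m^{-1/2}.
\]
By \eqref{eq:dev} and Lemma~\ref{lem:feedback}, $\EE[\Delta1_{\mathcal G}]\le K\delta$. By Danskin's theorem, for each $\D'$ there are optimal codes $a_i^\star$ for $\D$ such that
\[
\nabla\bar f(\D,\D'-\D)=\langle\W,\D'-\D\rangle,\qquad\W=\av_i(\D a_i^\star-\x^{(i)})a_i^{\star\top}.
\]
Optimal residuals have norm at most $1$, so $\gap(\D)\le R$. Also $0\le\bar f\le1/2$. These bounds suffice when $\Delta>1$, and we now assume $\Delta\le1$.

\emph{Stationarity.} Let $\bar\D$ and $\B$ have rows $d_j^\top$ and $b_j^\top$. Put $\Y=\bar\D+\B-\bar\D\C$ and $\C^\star=\av_ia_ia_i^\top$. By \eqref{eq:stop} and the definition of $\Delta_I$,
\[
\|\B-\B^\star\|+|\C-\C^\star|\le K\Delta .
\]
So $\|\hat\B-\B\|\le K\Delta$, and Lemma~\ref{lem:stab} gives $\|\hat\Y-\Y\|\le K\Delta$. The inclusion in \eqref{eq:kkt}, valid for all rows, says that atom $l$ of $\bar\D$ is the proximal map of $\Lambda_l\psi$ applied to column $l$ of $\Y$. Feasibility and complementarity on the core give the hypotheses of Lemma~\ref{lem:proj} with $\theta_0=\Lambda_l$ and $\eta=\Delta_S$. As projections are nonexpansive,
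\begin{equation}\label{eq:close}
\|\D-\bar\D\|\le\|\hat\Y-\Y\|+\|\operatorname{Proj}_{\mathcal C}(\Y)-\bar\D\|\le K\Delta .
\end{equation}
The code $a_i^\star$ minimizes \eqref{eq:sol} with data $(\D^\top\x^{(i)}/p,\ \D^\top\D/p+\lambda_2\Id,\ \lambda_1\one)$. By \eqref{eq:close} and the definition of $\Delta_S$,
\[
|\D^\top\D/p-\G|\le K\Delta,\qquad\av_i|\D^\top\x^{(i)}/p-\beta_i|^2\le K\Delta^2 .
\]
Lemma~\ref{lem:stab} then gives $\av_i|a_i^\star-a_i|^2\le K\Delta^2$, for every choice of optimal codes. It follows that $\W$ is within $K\Delta$ of $\bar\D\C^\star-\B^\star$, hence of $\bar\D\C-\B=\bar\D-\Y$, hence of $\D-\hat\Y$. Since $\D$ is the projection of $\hat\Y$, we have $\langle\D-\hat\Y,\D'-\D\rangle\ge0$ for all $\D'\in\mathcal C$. Therefore $\gap(\D)\le K\Delta$.

\emph{Risk.} Let $F$ be the analogue of $\hat F$ on the whole matrix, and fix optimal codes $a_i^0$ for $\D_0$. Consider the arrays
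\[
x_{ji}^2,\qquad\tfrac12\big(x_{ji}-(\D_0a_i^0)_j\big)^2+\Omega(a_i^0),\qquad\psi\big((\D_0)_{jl}\big)\quad(l\le k).
\]
Let $\Delta_0$ be the sum of the absolute differences between their core averages and their full averages. The arrays are deterministic and bounded by $K$, so $\EE\Delta_0\le K/\sqrt m$. The initial rescaling changes each atom by a relative amount at most $\Delta_0$. Using $a^0$ as candidate codes, the initial core loss is thus at most $\bar f(\D_0)+K\Delta_0$. Next,
\[
F(\bar\D,a)=\tfrac12\av_j\av_ix_{ji}^2+\tfrac12\Tr\big(\C^\star\av_jd_jd_j^\top\big)-\av_i\av_jx_{ji}d_j^\top a_i+\av_i\Omega(a_i).
\]
Replace first $\av_j$ by $\av_S$, and then $\av_i$ by $\av_I$, including in $\C^\star$. This produces $\hat F(d,a)$ and changes the value by at most $K(\Delta_0+\Delta_S+\Delta_I)$. With \eqref{eq:close}, we obtain
\[
\bar f(\D)\le F(\D,a)\le F(\bar\D,a)+K\Delta\le\hat F(d,a)+K(\Delta+\Delta_0).
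\]
Lemma~\ref{lem:core} bounds $\hat F(d,a)$, and taking expectations concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use pruning with $\rho=\min\{1,\lambda_2,\tau/(2K_0)\}$. For a large constant $A$, take
\[
m=\lceil A\eps^{-2}\rceil,\qquad N=\min\big\{m,\lceil A(\sigma^2\eps^{-2}+\sqrt\kappa\,\eps^{-1})\rceil\big\}\ \text{ in (i)},\qquad N=m\ \text{ in (ii)}.
\]
Then $\delta\le3\eps/\sqrt A$; when $N=m$, use rank $0$ in the definition of $\delta$. By Theorem~\ref{thm:main} and Markov's inequality, the output is an $(\eps,\tau)$-solution with probability at least $0.95$ for $A$ large. If $q\ge2m$, there are at most $3r$ blocks, hence at most $m+3rN$ iterations. This proves (i), and also (ii) for such $q$.

If $q<2m$, a request concerns at most $\min\{p,2m\}$ distinct entries. It is served in $u\le2\min\{p,2m\}/q$ visits. Each of the two batches has at most $p+m$ requests. By Chernoff's inequality and a union bound, with probability $0.99$ no column receives more than $L=O((p+m)/n+\log n)$ requests in a batch. Likewise, with probability $0.99$, every column is visited $uL$ times within $O(n(uL+\log n))$ iterations. With probability $0.96$, the total number of iterations is thus
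\[
O\big(u(p+m+n\log n)\big)=O\big(m(p+n\log n)/q\big).\qedhere
\]
\end{proof}

\section{Lower bounds}

\paragraph{Hard instances.}
The bounds \eqref{eq:headline} cannot be improved even for dictionary learning with one atom. In this section $k=1$, $\mu=0$, $\lambda_1=1/4$, $\lambda_2=1/2$, $\D_0=\one$ and $\tau=1/200$. Theorem~\ref{thm:upper} applies to this setting. The algorithms we consider may be randomized and adaptive, with unlimited time and memory.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\eps\le c$, let $n,p\ge\eps^{-2}$ be even, and let $2\le\kappa\le\eps^{-2}$ and $\sigma\in[0,1]$. Suppose that an algorithm uses at most $T\ge2$ iterations and returns an $(\eps,\tau)$-solution with probability at least $9/10$ on every $\X\in\mathcal X(\kappa,\sigma)$. Then
\begin{align}
T&\ge c\big(\eps^{-2}+r(\sigma^2\eps^{-2}+\sqrt\kappa\,\eps^{-1})\big),\label{eq:lb1}\\
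q\,(T/n+\log T)\log^2T&\ge c\,\sigma^2\eps^{-2}.\label{eq:lb2}
\end{align}
\end{theorem}

Inequality \eqref{eq:lb1} matches Theorem~\ref{thm:upper}(i). Now take $\sigma=1$ and $q\le c'\eps^{-2}/\log^3n$, with $c'$ small. Either $T\ge n^2\ge n\eps^{-2}$, or $\log T\le2\log n$ and \eqref{eq:lb2} gives $T\gtrsim n/(q\eps^2\log^2n)$. Together with \eqref{eq:lb1},
\[
T\gtrsim\frac{p+n/\log^2n}{q\,\eps^2},
\]
which matches Theorem~\ref{thm:upper}(ii) up to logarithms. Thus the condition $q\gtrsim\eps^{-2}$ in (i) is also necessary, up to logarithms, when $\sigma=1$.

The proof reduces the task to estimating a direction. Let $\eta=1/2000$ and $\phi(s)=\operatorname{sign}(s)(|s|-1/4)_+$. Given an output $\D$, change its sign if needed so that $\langle\D,\one\rangle\ge0$; this affects neither risk nor gap. Let $u$ be its component orthogonal to $\one$, and let $\hat u=u/\|u\|$, with $\hat u=0$ if $u=0$.

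\begin{lemma}\label{lem:red}
Suppose that $\x^{(i)}=\theta_i\one+y_i$ with $y_i\perp\one$ and $\|y_i\|\le\eta$, and that $\theta_i=1/2$ for at least half of the columns. Let $g=\av_i\phi(\theta_i)y_i$. If $\eps<1/300$ and $\|g\|\ge12\eps$, then every $(\eps,\tau)$-solution has $\hat u\ne0$, and the angle between $\hat u$ and $g$ is at most $\arcsin(1/4)$.
\end{lemma}

\begin{proof}
Put $\phi_i=\phi(\langle\x^{(i)},\D\rangle)$ and $t=\|\D\|^2+1/2\le3/2$. The optimal codes are $\phi_i/t$, and
\[
\bar f(0)-\bar f(\D)=\frac{\av_i\phi_i^2}{2t},\qquad\nabla\bar f(\D)=\frac{\av_i\phi_i^2}{t^2}\D-\frac{\av_i\phi_i\x^{(i)}}t .
\]
Since $\bar f(0)-\bar f(\one)\ge1/96\ge2\tau$, a solution has $\av_i\phi_i^2\ge t/100$. Using $s\phi(s)\ge\phi(s)^2$, we get
\[
-\langle\nabla\bar f(\D),\D\rangle\ge\av_i\phi_i^2/(2t^2)\ge1/300>\eps .
\]
So $\D$ is not interior, that is, $\|\D\|=1$ and $t=3/2$. The normal cone is $\RR_+\D$, so $\|\omega\D-\av_i\phi_i\x^{(i)}\|\le3\eps/2$ for some real $\omega$. The inner product with $\D$ gives $\omega\ge3/200-3\eps/2\ge1/100$.

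Moreover $|\phi_i-\phi(\theta_i)|\le\|\D-\one\|\le\sqrt2\|u\|$. Projecting orthogonally to $\one$ yields
\[
\|\omega u-g\|\le\tfrac32\eps+\sqrt2\eta\|u\|\le\tfrac18\|g\|+\tfrac1{10}\|\omega u\| .
\]
By the triangle inequality, $\|\omega u-g\|\le\|g\|/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use three random matrices in $\mathcal X(\kappa,\sigma)$, each of the form required by Lemma~\ref{lem:red}. Let $A$ be a large absolute constant, and let $c$ be small in terms of $A$. Fix $v\in\{\pm1\}^p$ orthogonal to $\one$, and let $\chi$ be a hidden uniform sign.

\emph{Enough columns must be seen.} Let $\x^{(i)}=\one/2+\eta\varsigma_iv$, where the $\varsigma_i$ are i.i.d.\ signs with mean $\chi A\eps$. This matrix has rank at most $2$, and $g=\frac\eta4(\av_i\varsigma_i)v$. Since $n\ge\eps^{-2}$, Chebyshev's inequality gives $\chi\av_i\varsigma_i\ge A\eps/2$ with probability at least $0.99$. By Lemma~\ref{lem:red}, the sign of $\langle\hat u,v\rangle$ equals $\chi$ with probability at least $0.89$. The algorithm sees at most $T$ of the $\varsigma_i$, so the Kullback--Leibler divergence between its observations under $\chi=\pm1$ is $O(TA^2\eps^2)$. Pinsker's inequality gives $T\gtrsim\eps^{-2}$.

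\emph{Rare columns must be read on most rows.} Set
\[
J=\max\Big\{\min\big\{\kappa-1,\lfloor(2A\eps)^{-2}\rfloor\big\},\ \lfloor\sigma^4(2A\eps)^{-2}\rfloor\Big\},\qquad
\pi=\frac1n\Big\lceil\frac{A\eps n}{\sqrt J}\Big\rceil .
\]
Then $1\le J\le(2A\eps)^{-2}$ and $\sqrt J\gtrsim\sqrt\kappa+\sigma^2/\eps$. Since $A\eps n/\sqrt J\ge1$, we also have $\pi\le2A\eps/\sqrt J$ and $J\pi\le1$. Take $J$ disjoint groups of $\pi n$ columns. In group $s$, all columns equal $\one/2+\eta v_s$, where $v_s=(\zeta_s,-\zeta_s)$ and the $\zeta_s$ are independent and uniform in $\{\pm1\}^{p/2}$. The other columns equal $\one/2$. The rank is at most $J+1$, and $\sigma_1^2\le J\pi\le2A\eps\sqrt J$. By the choice of $J$, the matrix is in $\mathcal X(\kappa,\sigma)$.

Here $g=\eta\pi w/4$ with $w=\sum_sv_s$. The variable $\|w\|^2$ has mean $J$ and variance at most $4J^2/p$. It therefore exceeds $J/2$ with probability at least $0.99$, and then $\|g\|\ge12\eps$. Lemma~\ref{lem:red} gives
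\[
\EE\langle\hat u,w\rangle^2\ge0.89\cdot\tfrac{15}{16}\cdot\tfrac J2\ge0.4\,J .
\]
Let $w'$ be the conditional mean of $w$ given the observations and the internal randomness of the algorithm. Unread signs remain independent and uniform, so the conditional variance of $\langle\hat u,w\rangle$ is at most $2J/p$. Each newly read sign adds to the conditional mean a martingale increment of squared norm $2/p$. On average at most $qTJ\pi$ signs are read. Hence
\[
\EE\langle\hat u,w\rangle^2\le\EE\|w'\|^2+2J/p\le2TJ\pi/r+2J/p .
\]
It follows that $T\ge r/(6\pi)\gtrsim r\sqrt J/\eps$. With the first construction, this proves \eqref{eq:lb1}.

\emph{Columns must be read deeply enough.} We use moment matching at the kink of $\phi$, a standard device for nonsmooth functionals \cite{cailow}. A related obstruction for supervised learning appears in \cite{bullins}. Set
\[
L=2\lceil\log_3(100T)\rceil,\qquad\nu=\lceil6T/n\rceil+L,\qquad M=q\nu,\qquad h=(ML)^{-1/2}.
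\]
The points $\vartheta_s=(s-L/2)h$, $0\le s\le L$, lie in $[-1/2,1/2]$. Give $\vartheta_s$ the weight $2^{1-L}\binom Ls$. The even indices and the odd indices then define two probability measures $\pi_+$ and $\pi_-$, which we label so that $\Gamma=\int\vartheta_+\,d(\pi_+-\pi_-)\ge0$. The second difference of $s\mapsto(s-L/2)_+$ is the indicator of $s=L/2-1$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma=2^{1-L}h\binom{L-2}{L/2-1}\ge\frac h{3\sqrt L}=\frac1{3L\sqrt M}.
\end{equation}

Half of the columns equal $\one/2$. The others are generated independently given $\chi$. Draw a uniform sign $\varsigma_i$, then $\vartheta\sim\pi_{\chi\varsigma_i}$, then a vector $\xi_i$ of $p$ i.i.d.\ signs with mean $\vartheta$, and set
\[
\x^{(i)}=\one/4+\tfrac\eta2(\sigma\xi_i+\varsigma_iv).
\]
This matrix has $\sigma_2\le\sigma$. With $\bar\xi_i=\langle\xi_i,\one\rangle$, these columns have
\[
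\phi(\theta_i)=\tfrac{\eta\sigma}2(\bar\xi_i)_+,\qquad y_i=\tfrac\eta2\big(\sigma(\xi_i-\bar\xi_i\one)+\varsigma_iv\big).
\]
The coordinates of $\xi_i$ are exchangeable, so $(\bar\xi_i)_+(\xi_i-\bar\xi_i\one)$ has mean zero. Also $\EE|\bar\xi_i-\vartheta|\le p^{-1/2}\le\eps$. Given $\chi$, we thus have
\[
\EE g=\chi\frac{\eta^2\sigma}{16}\Gamma'v\quad\text{with }|\Gamma'-\Gamma|\le2\eps,\qquad\EE\|g-\EE g\|^2\le1/n\le\eps^2 .
\]
Suppose that $\sigma\Gamma\ge A\eps$. With probability at least $0.99$, $\|g-\EE g\|\le10\eps\le\|\EE g\|/4$. By Lemma~\ref{lem:red}, the sign of $\langle\hat u,v\rangle$ equals $\chi$ with probability at least $0.89$. We show that this is impossible.

Let $Q_\vartheta$ be the law of $M$ i.i.d.\ signs $\zeta_1,\dots,\zeta_M$ with mean $\vartheta\in[-1/2,1/2]$. The ratio $\partial_\vartheta^LQ_\vartheta/Q_\vartheta$ is $L!$ times the $L$-th elementary symmetric polynomial of the variables $\zeta_s/(1+\vartheta\zeta_s)$. These are independent and centered, with variance at most $4/3$. By Cauchy--Schwarz,
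\[
|\partial_\vartheta^LQ_\vartheta|_1\le L!\binom ML^{1/2}(4/3)^{L/2}\le(4ML/3)^{L/2}.
\]
Up to sign, the difference between the mixtures of $Q_\vartheta$ under $\pi_+$ and $\pi_-$ is $2^{1-L}$ times an $L$-th finite difference with step $h$. Their total variation distance is thus at most
\[
(h/2)^L(4ML/3)^{L/2}=3^{-L/2}\le1/(100T).
\]
Some column is visited more than $\nu$ times with probability at most $n\binom T{\nu+1}n^{-\nu-1}\le T2^{-\nu}\le1/100$. Condition on a stream of indices for which this does not happen, and on the $\varsigma_i$. At most $T$ columns are visited, and at most $M$ entries are read in each. Given its mean, $\xi_i$ has i.i.d.\ entries. Whichever rows are chosen, the successive new entries read in $\xi_i$ can therefore be generated from one sample of the corresponding mixture. The laws of the observations under $\chi=\pm1$ are thus within $0.02$ in total variation, a contradiction. Hence $\sigma\Gamma<A\eps$, and \eqref{eq:gamma} gives \eqref{eq:lb2}.
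\end{proof}

\paragraph{Speed-up from redundancy.}
By \eqref{eq:lb1}, a method that reads a whole column at each iteration needs $\Omega(p\eps^{-2})$ entries, even on matrices of rank two. With $q\asymp\eps^{-2}$, Alg.~\ref{alg:main} reads
\[
O\big(\eps^{-4}+p\,(\sigma^2\eps^{-2}+\sqrt\kappa\,\eps^{-1})\big)
\]
entries. More generally, as long as $q\ge K_1\eps^{-2}$, the optimal number of entries read is of order
\[
\frac p{\eps^2}\Big(\frac1r+\frac1{r^\star}\Big),\qquad r^\star=\frac1{\sigma^2+\sqrt\kappa\,\eps},
\]
when each iteration is charged $q$ entries. The saving is proportional to $r$ up to $r^\star$ and saturates beyond it. This supports the explanation by feature redundancy that \cite{somf} gave for its experimental speed-ups.

\paragraph{Conclusion.}
Anchored subsampling with error feedback reaches approximate stationarity in an optimal number of iterations, as a function of the accuracy, the reduction factor and the redundancy of the data. The upper bounds are proved for this algorithm and not for \textsc{somf} itself, and we have not evaluated it numerically. The best dependence on $k$, the least possible cost of the core, and the exact complexity for narrow masks on redundant data remain open.

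\end{document}
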